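# Tight Bounds for Certified Decentralized Unlearning on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. handle simultaneous deletion requests in decentralized federated learning by summing one noisy Newton correction per client. If each client deletes $m$ of its $n$ samples, their noise has norm of order $\sqrt d\,(m/n)^2/\epsilon$, whatever the network. We determine how far $r$ rounds of communication can reduce this error. Let $\tau_s$ be the smallest worst-case error with which clients can linearly estimate the mean of their vectors from their $s$-hop neighborhoods. When $n/m$ is large enough, the optimal error of the averaged model is $\tau_{2r}\sqrt d\,(m/n)^2/\epsilon$ on every graph. The bounds match in the parameters of the loss, and differ by a factor $O(\sqrt{\ln(1/\delta)})$. The lower bound allows any learning algorithm, any stored statistics and messages of any length. We evaluate the optimum on rings, Ramanujan graphs and hypercubes. We also find the order of the error once $r$ reaches half the diameter, where $\tau_{2r}=0$.

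**Index Terms:** Machine Unlearning, Decentralized Learning, Lower Bounds

## I. Introduction

In decentralized federated learning, clients train a common model by exchanging messages with their neighbors. When data is withdrawn, *certified unlearning* asks them to produce models that are hard to distinguish from retrained ones.

Wu et al. [1] proposed a framework for this task on arbitrary topologies. Each requesting client computes a correction from its own request, and the corrections are summed. Gaussian noise is meant to hide the remaining second-order error. The network only transports the corrections, so it does not appear in the error bound.

Clients could instead consult one another before correcting. We ask what the smallest possible error is after $r$ rounds on a given graph. There are three difficulties.

**(1) Requests interact.** The effect of one deletion depends on the others. After $r$ rounds, each client has seen only some of them.

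**(2) Training can prepare for deletion.** A learner may store the whole dataset everywhere, bias its output, or adapt its noise to the data. An obstruction to approximating the retrained minimizer is therefore not yet a lower bound.

**(3) The spectral gap is too coarse.** It can greatly overestimate the number of rounds needed. An answer for every graph requires hard requests tailored to that graph.

**Our Contributions.** Write $\Delta=m/n$.

- We prove a lower bound of order $\tau_{2r}\sqrt d\,\Delta^2/\epsilon$ for all $r$-round schemes on every graph, when $n/m$ is large enough (Theorem 2). The proof turns a dual certificate for $\tau_{2r}$ into two distributions of requests that no client can distinguish.
- We give a matching protocol for losses with bounded fourth derivative (Theorem 1). A lighter protocol reaches the same error in $2r$ rounds, using only the assumptions, storage and messages of the Hessian-based algorithm of [1]. So unlimited storage and bandwidth save at most a factor two in rounds, up to the logarithmic factor in the error.
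- For every $r$, the optimal error for sufficiently smooth losses has order $\sqrt d\,\Delta^k/\epsilon$. Here $k$ is the least number of clients that do not fit in one ball of radius $r$ (Theorem 3).
- In terms of the spectral parameter $\rho$ of [1], the leading error term can be reduced by the factor $\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}$ per round. This is optimal on Ramanujan graphs, but not on hypercubes (Section VI).

## II. Related Work

**Machine unlearning.** Certified Newton updates are due to Guo et al. [2] and Sekhari et al. [3]. Suriyakumar and Wilson [4] use the full-data Hessian, which makes the update additive over deletions. Their bound is essentially the case $r=0$ of our upper bound. Higher-order expansions of the retrained minimizer appear in [5], [6].

Known lower bounds concern unlearners without side information [7], population risk when retraining is allowed [8], and memorization [9]. None of them involves a network.

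**Federated unlearning.** Communication-efficient provable methods with a server include [10], [11]. A server sees all requests, so the obstruction studied here does not arise.

**Decentralized unlearning.** The closest works are [1] and PDUDT [12], which give algorithms. We know of no earlier characterization of unlearning error in terms of the topology. Lower bounds for decentralized optimization [13], [14] concern oracle algorithms that start without knowledge of the objective. They do not apply after unrestricted training.

**Techniques.** Optimizing linear averaging over a graph goes back to Xiao and Boyd [15], and Chebyshev gossip is used in [13]. Arguing from identical local views is standard in distributed computing [16]. We also borrow Krivine's rounding [17], [18], a comparison of expectations common in privacy lower bounds [19], and zero-sum masking noise [20].

## III. Problem Formulation

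### A. Decentralized Learning

There are $N\ge2$ clients on a connected graph. Client $i$ holds a multiset $S_i$ of samples, and $f_i$ is the average of $F(\cdot,\xi)$ over $\xi\in S_i$. Let $x^*(\mathbf S)\in\mathbb R^d$ minimize $f=\frac1N\sum_if_i$. A bar denotes an average over clients, and $J=\frac1N\mathbf 1\mathbf 1^\top$.

**Assumption 1.** Each $F(\cdot,\xi)$ is $\lambda$-strongly convex and $\mu$-smooth on $\mathbb R^d$, with $M$-Lipschitz Hessian. Its gradient has norm at most $L$ on a set $\mathcal X$.

This is Assumption 2 of [1]. The set $\mathcal X$ is needed because a strongly convex function cannot be Lipschitz everywhere.

**Assumption 2.** The third derivative of each $F(\cdot,\xi)$ is $(M^2/\lambda)$-Lipschitz.

Any loss with bounded fourth derivative satisfies Assumption 2 after enlarging $M$.

For spectral statements, let $Q$ be a symmetric doubly stochastic matrix supported on the edges and the diagonal, with $\|Q-J\|^2\le\rho\in(0,1)$. Put
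$$\theta=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}},\qquad P^{(s)}=\frac{T_s(Q/\sqrt\rho)}{T_s(1/\sqrt\rho)},$$
where $T_s$ is the Chebyshev polynomial. Then $P^{(s)}$ is symmetric and fixes $\mathbf 1$. Since $|T_s|\le1$ on $[-1,1]$ and $T_s(1/\sqrt\rho)\ge\theta^{-s/2}/2$,
$$\|P^{(s)}-J\|\le2\theta^{s/2}.\tag{1}$$

### B. Decentralized Unlearning

Initially $|S_i|=n$. A *request* is a tuple $\mathbf U=(U_i)$ with $U_i\subseteq S_i$ and $|U_i|\le m\le n/2$. We call $\mathbf S$ *admissible* if $x^*(\mathbf S\setminus\mathbf U)\in\mathcal X$ for every request.

Two random variables $X,Y$ are *$(\epsilon,\delta)$-close* if $\mathbb P(X\in W)\le e^\epsilon\mathbb P(Y\in W)+\delta$ for all measurable $W$, and likewise with $X$ and $Y$ exchanged.

**Definition 1 ($r$-round scheme).** A randomized learner $\mathcal A$ gives each client a model and arbitrary statistics of the whole dataset. Client $i$ then receives $U_i$. The clients run $r$ synchronous rounds of arbitrary communication with their neighbors and output models $\widetilde x_1,\dots,\widetilde x_N$. The scheme is *certified with error $\alpha$* if, for every admissible $\mathbf S$ and every request $\mathbf U$:

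1. the tuple $(\widetilde x_i)$ is $(\epsilon,\delta)$-close to the tuple of models $\mathcal A(\mathbf S\setminus\mathbf U)$;
2. the average of each tuple has root-mean-square distance at most $\alpha$ from $x^*(\mathbf S\setminus\mathbf U)$.

Condition 1 is the certificate of [1], applied to the simultaneous requests analyzed there. As in [1], utility concerns the averaged model. As in [8], both runs must be accurate.

**Definition 2 (averaging error).** Call a real matrix $P$ *$s$-local* if $P_{ij}=0$ whenever $\operatorname{dist}(i,j)>s$. Define
$$\tau_s=\min_{P\ s\text{-local}}\ \max_{\|u_1\|,\dots,\|u_N\|\le1}\ \frac1N\sum_i\|(Pu)_i-\bar u\|.$$
Here $(Pu)_i=\sum_jP_{ij}u_j$, and the vectors lie in a Euclidean space of any dimension. Taking $P=0$ shows that $\tau_s\le1$.

Throughout, $d\ge3$, $0<\epsilon<1$ and $0<\delta\le\epsilon^2/d$. Constants $c,C>0$ and those in $O(\cdot)$ are absolute unless stated otherwise. Set
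$$\kappa=\frac\mu\lambda+\frac{ML}{\lambda^2},\qquad \mathcal E=\frac L\lambda\cdot\frac{\kappa\sqrt d\,\Delta^2}{\epsilon}.$$
Replacing $F(x,\xi)$ by $\frac{\lambda}{L^2}F(Lx/\lambda,\xi)$ preserves both assumptions and $\kappa$. We therefore take $\lambda=L=1$ and $\kappa=\mu+M$ in all algorithms and proofs.

## IV. Certified Unlearning in $r$ Rounds

### A. Learning Process

As in the analysis of [1], training reaches $x^*=x^*(\mathbf S)$. Let $\sigma_0=\sqrt{2\ln(1.25/\delta)}/\epsilon$. The learner outputs
$$x_i=x^*+Z+W_i-\bar W,\qquad Z\sim\mathcal N(0,2\sigma_0^2\Gamma^2I),\quad W_i\sim\mathcal N(0,2\sigma_0^2\Gamma'^2I),$$
with independent noises. The data-independent numbers $\Gamma,\Gamma'$ are fixed in the proof of Theorem 1. Clients store $x^*$ and $H=\nabla^2f(x^*)$.

### B. Unlearning Process

Let $f_i'$ be the retained local risk and $e_i=f_i'-f_i$. Client $i$ can compute
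$$u_i=-H^{-1}\nabla e_i(x^*),\qquad E_i=\nabla^2e_i(x^*),$$
$$\mathcal R_i(v)=\nabla f_i(x^*+v)-\nabla f_i(x^*)-\nabla^2f_i(x^*)v,\qquad \Psi_i(v)=E_iv+\mathcal R_i(v).$$
The first-order correction is $\bar u$. The interaction between requests is carried by $\bar\Psi(\bar u)$, which the clients approximate in one of three ways.

> **Algorithm 1.** Client $\ell$ outputs $\widetilde x_\ell=x_\ell+u_\ell-H^{-1}y_\ell$, where $y_\ell$ is computed as follows.
>
> **(a) Midpoints.** Store $\mathcal T=\nabla^3f(x^*)$ and let $P$ attain $\tau_{2r}$. Assign each ordered pair $(i,j)$ at distance at most $2r$ to one client within distance $r$ of both. Forward every $(u_i,E_i)$ for $r$ hops. Set
> $$y_\ell=\sum_{(i,j)\text{ assigned to }\ell}P_{ij}\big(E_iu_j+\tfrac12\mathcal T[u_i,u_j]\big).$$
>
> **(b) Vectors only.** Let $P$ attain $\tau_r$. Forward every $u_i$ for $r$ hops. Let $v_\ell$ be the projection of $(Pu)_\ell$ onto $\{\|v\|\le2\Delta\}$. Set $y_\ell=\Psi_\ell(v_\ell)$.
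>
> **(c) Gossip.** Store the map $\bar{\mathcal R}$. Compute $\hat u=P^{(r)}u$ and $\hat E=P^{(r)}E$ in $r$ gossip rounds. Set $y_\ell=\hat E_\ell\hat u_\ell+\bar{\mathcal R}(\hat u_\ell)$.

In variant (b), each client stores $O(d^2)$ numbers besides its data and originates a single vector.

**Remark 1 (Scope of the guarantee).** The masks $W_i-\bar W$ certify the whole tuple and cancel in the average. Individual models are not claimed to be accurate before averaging. As in [1], the certificate covers models, not stored statistics or messages.

### C. Comparison to Wu et al. [1]

The averaged output of Algorithm 1 of [1] is unchanged if each client adds its correction only to its own model. It is therefore the average of a zero-round protocol. Our lower bound uses only the certificate for the average, so it applies with $r=0$.

The noise in [1] vanishes when $M=0$, whereas $\mathcal E$ does not. The following example shows that this noise is insufficient. Take two clients and $d=1$. Client 1 has loss $\frac12(x-\xi)^2$ and data $(1,0,\dots,0)$. Client 2 has loss $\frac32x^2$. Then $x^*=1/(4n)$, and deleting the sample $1$ moves the minimizer to $0$. The algorithm of [1] deterministically returns
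$$\frac1{4n}+\frac{1/(4n)-1}{2(n-1)}=-\frac{2n+1}{8n(n-1)}.$$
Thus Lemma 3 and Theorem 1 of [1] fail for heterogeneous curvature. Their proof uses the global Hessian, while the algorithm uses local ones. We do not rely on those statements.

## V. Theoretical Results

### A. Upper Bounds

**Lemma 1.** Under Assumption 1, $\|u_i\|\le2\Delta$ and $\|E_i\|\le\mu\Delta$. Each $\Psi_i$ is $2\kappa\Delta$-Lipschitz on $\{\|v\|\le2\Delta\}$. The shift $v^*=x^*(\mathbf S\setminus\mathbf U)-x^*$ satisfies
$$\|v^*-\bar u+H^{-1}\bar\Psi(\bar u)\|\le8\kappa^2\Delta^3.$$

*Proof.* If $U_i$ is empty, then $e_i=0$. Otherwise $e_i=\frac{|U_i|}{n}(f_i'-f_{U_i})$, where $f_{U_i}$ is the average loss on $U_i$. Hence $\|\nabla e_i(x^*)\|\le2\Delta$, $\|\nabla^2e_i\|\le\mu\Delta$, and $\nabla^2e_i$ is $2M\Delta$-Lipschitz. The Jacobian of $\mathcal R_i$ at $v$ has norm at most $M\|v\|$. This proves the first claims.

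Strong convexity gives $\|v^*\|\le\|\nabla\bar e(x^*)\|\le2\Delta$. Stationarity of $f+\bar e$ at $x^*+v^*$ reads
$$H(\bar u-v^*)=\bar{\mathcal R}(v^*)+\nabla\bar e(x^*+v^*)-\nabla\bar e(x^*).$$
The right side has norm at most $2M\Delta^2+2\mu\Delta^2$, so $\|v^*-\bar u\|\le2\kappa\Delta^2$. It also differs from $\bar\Psi(v^*)$ by at most $M\Delta\|v^*\|^2\le4M\Delta^3$. Finally, $\|\bar\Psi(v^*)-\bar\Psi(\bar u)\|\le4\kappa^2\Delta^3$, and $M\le\kappa^2$. ∎

**Theorem 1.** Suppose Assumption 1 holds, together with Assumption 2 in variant (a). Then Algorithm 1 is an $r$-round scheme certified with error
$$C\sqrt{\ln(1/\delta)}\;\mathcal E\,(\tau+\kappa\Delta),$$
where $\tau=\tau_{2r}$ in (a), $\tau=\tau_r$ in (b), and $\tau=\theta^r$ in (c).

*Proof.* We first bound $\|\bar y-\bar\Psi(\bar u)\|$.

(a) The matrix $G_i=E_i+\frac12\mathcal T[u_i,\cdot]$ has norm at most $\kappa\Delta$. Therefore
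$$\big\|\bar y-\bar E\bar u-\tfrac12\mathcal T[\bar u,\bar u]\big\|=\Big\|\frac1N\sum_iG_i\big((Pu)_i-\bar u\big)\Big\|\le2\kappa\Delta^2\tau_{2r}.$$
Assumption 2 gives $\|\bar{\mathcal R}(\bar u)-\frac12\mathcal T[\bar u,\bar u]\|\le\frac43M^2\Delta^3$.

(b) Projection does not increase the distance to $\bar u$. So Lemma 1 gives the bound $4\kappa\Delta^2\tau_r$.

(c) The averages of $\hat u_i$ and $\hat E_i$ are $\bar u$ and $\bar E$. For a unit vector $w$, Cauchy–Schwarz and (1) give
$$\Big\langle w,\frac1N\sum_i\hat E_i\hat u_i-\bar E\bar u\Big\rangle=\frac1N\sum_i\big\langle(\hat E_i-\bar E)w,\hat u_i-\bar u\big\rangle\le8\mu\Delta^2\theta^r.$$
Now expand $\bar{\mathcal R}(\hat u_i)$ around $\bar u$. The linear terms average to zero. The average remainder has norm at most $\frac M{2N}\sum_i\|\hat u_i-\bar u\|^2\le8M\Delta^2\theta^r$.

The unlearned and retrained tuples are Gaussian with the same covariance. Their means differ by $\eta_i=u_i-H^{-1}y_i-v^*$. By Lemma 1 and the bounds above,
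$$\|\bar\eta\|\le\Gamma:=10\kappa\Delta^2(\tau+\kappa\Delta).$$
The vectors $\eta_i$ are bounded in terms of the graph and the parameters alone. Let $\Gamma'>0$ be such a bound on $(\sum_i\|\eta_i-\bar\eta\|^2)^{1/2}$.

The average of the noise is $Z$. Its centered part is an independent isotropic Gaussian on the zero-sum subspace. After whitening, the two means are therefore at squared distance at most $\frac1{2\sigma_0^2}+\frac1{2\sigma_0^2}=\sigma_0^{-2}$. Unit-covariance Gaussians at distance at most $1/\sigma_0$ are $(\epsilon,\delta)$-close [21, Theorem A.1]. Both averages have error at most $(1+\sqrt{2d}\,\sigma_0)\Gamma$. ∎

### B. The Lower Bound

We first construct two sign patterns that are independent inside every ball of radius $r$, but whose averages are correlated.

**Lemma 2.** Let $\mathcal K$ be the set of matrices $K_{ij}=\langle v_i,u_j\rangle$ with $\|v_i\|,\|u_j\|\le1$. Then
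$$\tau_s=\max\Big\{\frac1{N^2}\sum_{i,j}K_{ij}:\ K\in\mathcal K,\ K_{ij}=0\text{ whenever }\operatorname{dist}(i,j)\le s\Big\}.\tag{2}$$
Moreover, there are random $a,b\in\{\pm1\}^N$ of mean zero such that:

- $(a,b)$ and $(a,-b)$ have the same law on every ball of radius $r$;
- $\mathbb E[\bar a\bar b]\ge\tau_{2r}/2$.

*Proof.* Writing norms as maxima of inner products gives $\tau_s=\min_P\max_{K\in\mathcal K}\frac1N\langle J-P,K\rangle$. The set $\mathcal K$ consists of off-diagonal blocks of positive semidefinite matrices with diagonal at most one. It is compact and convex, so the minimax theorem applies. The infimum over $P$ is $-\infty$ unless $K$ vanishes on all pairs at distance at most $s$. This proves (2).

Take an optimal $K$ for $s=2r$. By adding orthogonal coordinates, we may assume that its vectors have unit norm. Let $c_0=\ln(1+\sqrt2)$. Krivine's lemma [17], [18] states that for unit vectors $v_i,u_j$ there are unit vectors $v_i',u_j'$ with $\langle v_i',u_j'\rangle=\sin(c_0\langle v_i,u_j\rangle)$.

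For a standard Gaussian vector $g$, put $a_i=\operatorname{sign}\langle g,v_i'\rangle$ and $b_j=\operatorname{sign}\langle g,u_j'\rangle$. Then
$$\mathbb E[a_ib_j]=\frac2\pi\arcsin\langle v_i',u_j'\rangle=\frac{2c_0}\pi K_{ij}.$$
Since $2c_0/\pi>1/2$, the second property follows.

If $i$ and $j$ lie in one ball of radius $r$, then $K_{ij}=0$, so $\langle v_i',u_j'\rangle=0$. The restrictions of $a$ and $b$ to that ball are thus functions of independent Gaussian vectors. The law of $b$ is symmetric, which gives the first property. ∎

Formula (2) also shows that $\tau_s$ is the value of a semidefinite program.

**Lemma 3.** If real random variables $V,V'$ with finite second moments are $(\epsilon,\delta)$-close, then
$$|\mathbb EV-\mathbb EV'|\le3\epsilon\,(\mathbb EV'^2)^{1/2}+\sqrt\delta\,(\mathbb EV^2)^{1/2}.$$

*Proof.* Their densities with respect to a common measure satisfy
$$|p-p'|\le(e^\epsilon-1)p'+(p-e^\epsilon p')_++(p'-e^\epsilon p)_+.$$
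The last two terms each have mass at most $\delta$, and are bounded by $p$ and $p'$ respectively. Integrate against $|v|$ and apply Cauchy–Schwarz. Then use $e^\epsilon-1\le2\epsilon$ and $\sqrt\delta\le\epsilon$. ∎

The next lemma handles an arbitrary learner. It uses the following random dataset.

A *slot* is a fixed collection of samples distributed among the clients, with two distributions $\Pi_+,\Pi_-$ of requests on it. Both remove exactly $m_i\le m$ samples from client $i$. They have the same marginal on every ball of radius $r$.

Take $D$ slots with the same numbers $m_i$, and let $t=\lceil1/\epsilon\rceil$. Build a dataset $\mathbf R$ as follows.

1. For each $q\le D$, draw $h_q$ independently and uniformly from $\{0,\dots,t\}$, and include $t$ copies of slot $q$.
2. Remove an independent draw of $\Pi_+$ from each of the first $h_q$ copies, and one of $\Pi_-$ from each remaining copy.
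3. Pad client $i$ to size $n-m_i$ with copies of a fixed *blank* sample.

Restoring the removed part of any one copy gives a dataset with $n$ samples per client. Call the construction *valid* if the padding is possible and all these datasets are admissible.

**Lemma 4.** Suppose the construction is valid. Suppose there are distinct coordinates $j_1,\dots,j_D$ and numbers $\zeta,\beta\ge0$ such that, for all $q$ and $h$,
$$\big|\mathbb E[x^*(\mathbf R)_{j_q}\mid h_q=h]-\zeta(2h-t)\big|\le\beta.$$
Then every certified $r$-round scheme has error $\alpha\ge\sqrt D\,(\zeta t-2\beta)/24$.

*Proof.* Let $Y$ be the average of $\mathcal A(\mathbf R)$. Validity gives $\mathbb E\|Y-x^*(\mathbf R)\|^2\le\alpha^2$. So some $q$ has mean squared error at most $\alpha^2/D$ in coordinate $j=j_q$. Define
$$\psi(h)=\mathbb E[Y_j\mid h_q=h],\qquad s_h^2=\mathbb E\big[(Y_j-x^*(\mathbf R)_j)^2\mid h_q=h\big].$$
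By Cauchy–Schwarz, the average of $s_h$ over $h$ is at most $\alpha/\sqrt D$.

Fix $h\in\{1,\dots,t\}$. Generate $\mathbf S$ like $\mathbf R$ given $h_q=h$, but with the $h$-th copy of slot $q$ restored. Independently of $\mathbf S$, draw requests $\mathbf U^\pm\sim\Pi_\pm$ on that copy. Then $\mathbf S\setminus\mathbf U^+$ has the law of $\mathbf R$ given $h_q=h$. Likewise, $\mathbf S\setminus\mathbf U^-$ has the law of $\mathbf R$ given $h_q=h-1$.

Let $X^\pm$ be the averaged unlearned models. Once $\mathbf S$ and all coins of the scheme are fixed, the output of client $i$ depends only on requests within distance $r$ of $i$. These have the same law under $\Pi_+$ and $\Pi_-$. Summing over clients gives
$$\mathbb EX^+=\mathbb EX^-.\tag{3}$$

For fixed $\mathbf S$ and $\mathbf U$, the $j$-th coordinate errors of the unlearned and retrained averages are $(\epsilon,\delta)$-close. Closeness is preserved by mixing over $\mathbf S$ and $\mathbf U$. Lemma 3 therefore gives
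$$|\mathbb EX_j^+-\psi(h)|\le3\epsilon s_h+\sqrt\delta\,\alpha,\qquad|\mathbb EX_j^--\psi(h-1)|\le3\epsilon s_{h-1}+\sqrt\delta\,\alpha.$$
Combine these with (3) and telescope. Since $\epsilon t\le2$, $\epsilon(t+1)\le3$ and $\sqrt\delta\le\epsilon/\sqrt D$, all $h,h'$ satisfy
$$|\psi(h)-\psi(h')|\le6\epsilon\sum_{l=0}^ts_l+2t\sqrt\delta\,\alpha\le\frac{22\alpha}{\sqrt D}.$$

On the other hand, $|\psi(h)-\zeta(2h-t)|\le\beta+s_h$. Taking $h'=t-h$ yields
$$2\zeta|2h-t|\le\frac{22\alpha}{\sqrt D}+2\beta+s_h+s_{t-h}.$$
The average of $|2h-t|$ over $h\in\{0,\dots,t\}$ is at least $t/2$. Averaging the last inequality proves the lemma. ∎

It remains to find a loss whose minimizer multiplies two averages. Group $3D\le d$ coordinates into blocks $(x_{q,1},x_{q,2},x_{q,3})$. Put $\gamma=M/2$ and $\nu=\mu/24$. The blank sample has loss
$$F_0(x)=\|x\|^2-\frac1{6\gamma^2}\sum_{q\le D}\sin(\gamma x_{q,1})\sin(\gamma x_{q,2})\sin(\gamma x_{q,3}),$$
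where the second term is omitted if $M=0$. For labels $a,b\in\{\pm1\}$, the sample $(q,a,b)$ has loss
$$F_0(x)-\tfrac14(ax_{q,1}+bx_{q,2})+\nu(x_{q,1}-bx_{q,3})^2.$$

**Lemma 5.** If $\mu\ge3$, this loss satisfies Assumptions 1 and 2 with $\mathcal X=\{\|x\|\le1/8,\ \|x\|_\infty\le1/\mu\}$.

In any dataset, let $\omega$ be the total weight in $f$ of the samples of block $q$. Let $A$ and $B$ be the weighted sums of their two labels. Then block $q$ of the minimizer has norm at most $\omega$. If $\kappa\omega\le1$, then
$$x^*_{q,3}=\kappa'AB+O(\kappa^2\omega^3),\qquad\kappa'=\frac\nu8+\frac\gamma{768}\ge\frac\kappa{1536}.$$

*Proof.* For $l\ge2$, the $l$-th derivative of the trigonometric term is block diagonal, with norm at most $3^{l/2}\gamma^{l-2}/6$. For $l=2,3,4$ this is at most $\frac12$, $M$ and $M^2$ respectively. The Hessian of each loss thus has eigenvalues between $\frac32$ and $\frac52+4\nu\le\mu$. On $\mathcal X$, gradients have norm at most $\frac5{16}+\frac{\sqrt2}4+\frac{\sqrt2}6<1$.

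The objective separates over blocks, and $|A|,|B|\le\omega$. The gradient of block $q$ at zero has norm at most $\omega$. By strong convexity, so does its minimizer $(x_1,x_2,x_3)$. The first two stationarity equations now give
$$x_1=A/8+O(\kappa\omega^2),\qquad x_2=B/8+O(\kappa\omega^2).$$
The third is
$$2(1+\nu\omega)x_3=2\nu Bx_1+\frac{\sin(\gamma x_1)\sin(\gamma x_2)\cos(\gamma x_3)}{6\gamma}=2\kappa'AB+O(\kappa^2\omega^3).$$
Dividing by $2(1+\nu\omega)$ completes the proof. ∎

**Theorem 2.** Let $\mu\ge3\lambda$ and $M\ge0$. For every graph and every $r\ge0$, there is a loss satisfying Assumptions 1 and 2 on which every certified $r$-round scheme has error at least
$$c\,\frac L\lambda\cdot\frac{\kappa\sqrt{\min\{d,\epsilon/\Delta\}}\;\Delta^2}{\epsilon}\Big(\tau_{2r}-\frac{C\kappa\Delta}{\epsilon^2}\Big).$$

*Proof.* We may assume $\kappa\Delta\le\epsilon^2/C$, since otherwise the bound is negative. Take $D=\lfloor\min\{d/3,\epsilon/(128\Delta)\}\rfloor\ge1$ and the loss of Lemma 5.

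In slot $q$, every client holds $m$ copies of each of the four samples $(q,\pm1,\pm1)$. To draw from $\Pi_\pm$, draw $(a,b)$ as in Lemma 2 and let client $i$ remove its copies of $(q,-a_i,\mp b_i)$. The two distributions agree on every ball of radius $r$. The labels left at client $i$ sum to $m(a_i,\pm b_i)$.

We check validity. Padding is possible because $3mtD\le n-m$. After restoring one copy and applying any request, each block has weight
$$\omega\le\frac{(3t+1)m}{n-m}\le\frac{16\Delta}\epsilon\le\frac1\kappa.$$
By Lemma 5, the minimizer has sup norm at most $1/\mu$ and Euclidean norm at most $16D\Delta/\epsilon\le1/8$. So it lies in $\mathcal X$.

Let $\Delta'=m/(n-m)$, and let $(a^l,b^l)$ be the draw used in the $l$-th copy of slot $q$. Given $h_q=h$,
$$A=\Delta'\sum_{l\le t}\bar a^l,\qquad B=\Delta'\Big(\sum_{l\le h}\bar b^l-\sum_{l>h}\bar b^l\Big).$$
Different copies are independent and have mean zero. Hence
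$$\mathbb E[AB\mid h_q=h]=\Delta'^2(2h-t)\,\mathbb E[\bar a\bar b].$$
By Lemmas 2 and 5, Lemma 4 applies with $\zeta\ge c\kappa\Delta^2\tau_{2r}$ and $\beta\le C\kappa^2\Delta^3/\epsilon^3$. The theorem follows because $t\ge1/\epsilon$. ∎

Let $\alpha_r$ be the optimal error of certified $r$-round schemes, in the worst case over losses satisfying Assumptions 1 and 2. Theorems 1(a) and 2 give our main result.

**Corollary 1.** Suppose $\mu\ge3\lambda$, $\tau_{2r}>0$ and $n/m\ge C\max\{d/\epsilon,\ \kappa/(\epsilon^2\tau_{2r})\}$. Then, on every graph,
$$c\,\mathcal E\,\tau_{2r}\ \le\ \alpha_r\ \le\ C\sqrt{\ln(1/\delta)}\;\mathcal E\,\tau_{2r}.$$
Variant (b), run for $2r$ rounds, attains the same upper bound under Assumption 1 alone.

**Remark 2 (Later averaging).** Lemma 4 uses only the averaged models. So Theorem 2 still holds if the $r$ rounds are followed by any number of steps that preserve the average, such as gossip or flooding and summing corrections.

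### C. Beyond Half the Diameter

By (2), $\tau_{2r}=0$ exactly when $2r$ is at least the diameter. Every pair of requests is then seen by some client, and interactions of higher order dominate.

**Theorem 3.** Suppose no ball of radius $r$ contains all clients. Let $k$ be the least size of a set of clients contained in no such ball. Let $\mu\ge3\lambda$, $M>0$ and $k+1\le d\le\epsilon/\Delta$. Consider smooth losses satisfying Assumption 1 whose derivatives of orders $4,\dots,k+1$ obey a fixed positive bound. For $\Delta$ small enough, the optimal worst-case error lies between
$$c\,\frac{\sqrt d\,\Delta^k}\epsilon\qquad\text{and}\qquad C\,\frac{\sqrt{d\ln(1/\delta)}\,\Delta^k}\epsilon.$$
Here the constants may depend on the graph and the loss parameters. The threshold for $\Delta$ may also depend on $\epsilon$.

*Proof. Upper bound.* For $z\in[0,1]$, let $x(z)$ minimize $f_z=f+z\bar e$. This function is $1$-strongly convex, so $\|x(z)-x^*\|\le2\Delta$ and
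$$x'(z)=-\nabla^2f_z(x(z))^{-1}\nabla\bar e(x(z)).$$
By induction, for $j\le k$ the derivative $x^{(j)}(z)$ is a finite sum of terms that are $j$-linear in derivatives of $\bar e$. Their coefficients are built from $(\nabla^2f_z)^{-1}$ and derivatives of $f_z$ of orders $3,\dots,j+1$, and are therefore bounded. Each derivative of $\bar e$ that occurs is $O(\Delta)$.

It follows that the Taylor polynomial of degree $k-1$ at $z=0$ approximates $x(1)$ within $O(\Delta^k)$. Substituting $\bar e=\frac1N\sum_ie_i$ writes this polynomial as $x^*$ plus terms that each involve at most $k-1$ requests. Assign each term to a client that sees those requests, and let it add $N$ times the term to its model. The noise of Section IV-A, with $\Gamma=O(\Delta^k)$, certifies the result as in Theorem 1.

*Lower bound.* Let $i_1,\dots,i_k$ lie in no common ball of radius $r$. Use $D$ blocks $(x_{q,0},\dots,x_{q,k})$, where $D=\lfloor\min\{d/(k+1),\epsilon/(128\Delta)\}\rfloor\ge cd$. For a small constant $\gamma>0$, the blank loss is
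$$F_0(x)=\|x\|^2-\gamma\sum_q\prod_{l=0}^k\sin x_{q,l}.$$
For $1\le l\le k$ and $a=\pm1$, the sample $(q,l,a)$ has loss $F_0(x)-ax_{q,l}/4$. All assumptions hold with $\mathcal X=\{\|x\|\le1/8\}$.

In slot $q$, client $i_l$ holds $m$ copies of each of $(q,l,\pm1)$. Under $\Pi_\pm$ it removes those with label $-a_l$, where $a\in\{\pm1\}^k$ is uniform subject to $\prod_la_l=\pm1$. Any $k-1$ of these signs are independent and uniform, so the two distributions agree on every ball. Validity follows as in Theorem 2, with block weights at most $\omega=16\Delta/\epsilon$.

Let $A_l$ be the weighted label sum for coordinate $l$ of block $q$. As in Lemma 5, stationarity gives $x^*_{q,l}=A_l/8+O(\omega^k)$ for $l\ge1$, and then
$$x^*_{q,0}=\frac{\gamma}{2\cdot8^k}\prod_{l=1}^kA_l+O(\omega^{k+1}).$$
Expand $\prod_lA_l$ over the copies of the slot. Only terms that take all $k$ signs from one copy have nonzero mean. Thus $\mathbb E[\prod_lA_l\mid h_q=h]=(\Delta'/N)^k(2h-t)$. Lemma 4 applies with $\zeta\ge c\Delta^k$ and $\beta=O((\Delta/\epsilon)^{k+1})$. ∎

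## VI. Specific Topologies

**Proposition 1.** The averaging error satisfies the following.

1. **General graphs.** If every ball of radius $s$ has at most $b\le N$ clients, then
$$\frac{1-b/N}{1+\sqrt b}\le\tau_s\le2\theta^{s/2}.$$
2. **Ramanujan graphs.** Suppose the graph is $(q+1)$-regular with $q\ge2$, and all adjacency eigenvalues except the largest have modulus at most $2\sqrt q$. If $6q^{2r}\le N$, then $q^{-r}/6\le\tau_{2r}\le2q^{-r}$.
3. **Rings.** If $\ell=N-2s-1\ge1$, then $\ell/(2N)\le\tau_s\le\ell/N$.
4. **Hypercubes.** If $N=2^p$, then
$$\tau_s=\min_{\deg\phi\le s}\ \max_{j\in\{0,\dots,p\}}\big|\phi(j)-\mathbf 1[j=0]\big|.$$

*Proof.* By Cauchy–Schwarz, $\tau_s\le\|P-J\|$ for every $s$-local $P$.

1. The upper bound follows from (1). Let $B_j$ be the ball of radius $s$ around $j$. In (2), use the vectors $(1,b^{1/4}\mathbf 1_{\{i\}})$ and $(1,-b^{-1/4}\mathbf 1_{B_j})$, both divided by $(1+\sqrt b)^{1/2}$. They give $K_{ij}=\mathbf 1[i\notin B_j]/(1+\sqrt b)$.

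2. The normalized adjacency matrix allows $\rho=4q/(q+1)^2$, which gives $\theta=1/q$. Balls of radius $s$ have at most $3q^s$ clients. Apply part 1.

3. For the upper bound, restrict $J$ to pairs at distance at most $s$. For the lower bound, put $h=\lceil\ell/2\rceil$. In (2), use the normalized indicators of the arcs $i+\{0,\dots,h-1\}$ and $j-s-h+\{0,\dots,h-1\}$. These arcs meet only if $s+1\le j-i\le s+2h-1$ modulo $N$, which forces $\operatorname{dist}(i,j)>s$. The average inner product is $h/N$.

4. Let $\Lambda$ be half the Laplacian. It has eigenvalue $j$ on characters of degree $j$. Taking $P=\phi(\Lambda)$ proves the upper bound. Conversely, averaging an optimal $P$ over automorphisms preserves optimality, by convexity. The result depends only on Hamming distance and is $s$-local, so it equals $\phi(\Lambda)$ with $\deg\phi\le s$. A character of degree $j$, used as input, gives error $|\phi(j)-\mathbf 1[j=0]|$. ∎

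In the range of Corollary 1, this has four consequences.

- **No communication.** Part 1 gives $\tau_0\ge1/4$. Summing one correction per client therefore cannot beat the order $\sqrt d\,\Delta^2/\epsilon$ of the noise in [1].
- **Expanders.** Infinite families as in part 2 exist [22]. On them the optimal error is $\mathcal E\theta^r$ up to the logarithmic factor. Variant (c) attains it under the assumptions of [1].
- **Rings.** The first $N/5$ rounds gain only a constant factor when $N$ is large. The second-order term vanishes at $r=\lceil(N-1)/4\rceil$. Theorem 3 then gives the order $k=\lceil N/(N-2r-1)\rceil$.
- **Hypercubes.** Part 4 is the problem of approximating OR by a polynomial. For $2^{-p}\le\eta\le1/3$, the least degree that achieves error $\eta$ is $\Theta(\sqrt{p\ln(1/\eta)})$ [23], [24]. That many rounds are necessary and sufficient for $\tau_{2r}\le\eta$. The spectral bound for the lazy random walk gives only $O(\sqrt p\,\ln(1/\eta))$.

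## VII. Conclusion

On every network, $r$ rounds of certified unlearning reduce the second-order error by the same factor that $2r$ hops achieve for averaging. No learner, stored statistic or message format does better by more than a factor $O(\sqrt{\ln(1/\delta)})$.

Three questions remain open: whether this logarithmic factor is necessary, what the optimal error is when $d\gg\epsilon n/m$, and whether Assumption 2 is needed to attain $\tau_{2r}$ in $r$ rounds.

## References

[1] H. Wu, Y. Tao, A. Zhou, S. Chen, F. Dressler, D. Yu. Certified unlearning in decentralized federated learning. arXiv:2601.06436, 2026.

[2] C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.

[3] A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.

[4] V. M. Suriyakumar, A. C. Wilson. Algorithms that approximate data removal: New results and limitations. NeurIPS, 2022.

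[5] R. Giordano, M. I. Jordan, T. Broderick. A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116, 2019.

[6] S. Basu, X. You, S. Feizi. On second-order group influence functions for black-box predictions. ICML, 2020.

[7] Y. Huang, C. L. Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023.

[8] M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

[9] L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

[10] Y. Tao et al. Communication efficient and provable federated unlearning. PVLDB, 2024.

[11] W. Yin, Y. Yao, F. Dressler, D. Wang, Y. Tao. Efficient exact unlearning for federated zeroth-order optimization. arXiv:2610.35211, 2026.

[12] J. Qiao et al. PDUDT: Provable decentralized unlearning under dynamic topologies. ICML, 2025.

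[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[14] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

[15] L. Xiao, S. Boyd. Fast linear iterations for distributed averaging. Systems & Control Letters, 2004.

[16] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.

[17] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv. Math., 1979.

[18] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.

[19] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. Ann. Statist., 2021.

[20] C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. Machine Learning, 2022.

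[21] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.

[22] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.

[23] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.

[24] R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. Quantum Inf. Comput., 2008.
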